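# The Sharp Constant in the Sample Complexity of Natural Policy Gradient for Finite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far can the sample complexity of natural policy gradient (NPG) be reduced once its polynomial order is known? We answer this question for tabular finite-horizon Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$, and a generative model. Barua and Khodadadian showed that about $480\,SAH^4\log A/\varepsilon^2$ queries give an expected optimality gap of $\varepsilon$, and that about $10^{-7}SAH^4/\varepsilon^2$ are necessary. We prove that the exact answer for their NPG method, optimized over all schedules, is
$$\Big(\frac29+o(1)\Big)\frac{SAH^4\log A}{\varepsilon^2}$$
as $H$, $SA$ and $H/\varepsilon$ grow. This includes every fixed $A\ge2$. The lower bound holds for every agent that samples all horizon-state-action triples equally often, and a single backward sweep attains it. If queries may be allocated unevenly in advance, the sharp constant is $3/16$. Finally, when the horizon and the action set are large, each of the three previously analyzed iterative schedules needs asymptotically at least twice as many queries as a single sweep.

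## 1 Introduction

A generative model lets a reinforcement learning agent draw a successor of any state-action pair. It is the basic setting for measuring the statistical cost of learning a policy (Kearns and Singh, 1999). Several methods now attain the optimal polynomial order in this setting, so further comparison between them rests on logarithms and constants.

Barua and Khodadadian (2026), cited below as [BK], showed that NPG is one of these methods. Their algorithm updates the policy in backward sweeps, and its last iterate needs $\widetilde O(SAH^4/\varepsilon^2)$ queries under three different schedules. Their best upper bound in order and their lower bound differ by a factor of more than $10^9\log A$. They ask whether the logarithmic factors and absolute constants for NPG can be sharpened. We determine both.

This paper makes three contributions.

1. **Sharp constant under uniform sampling.** With $n$ samples per triple, the minimax expected gap is asymptotically
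$$\mathfrak B(n):=\sqrt{\frac{\log A}{2n}}\;\sum_{j=1}^{H-1}\sqrt j .$$
The lower bound applies to NPG under every schedule. One sweep with a large step size achieves $\mathfrak B(n-1)$ on every instance and for every $n\ge2$. Together these bounds give the constant $2/9$.

2. **Sharp constant under arbitrary fixed designs.** The best allocation of queries chosen in advance has the constant $3/16$. One sweep with explicit horizon-dependent batch sizes attains it.

3. **Lower bounds for iterated sweeps.** For large $H$ and $A$, every deterministic schedule that obeys the step size restriction of [BK] asymptotically loses a factor of at least $2$ in queries. Their doubling schedule loses a factor of at least $3/2+\sqrt2$.

## 2 Related Literature

Azar et al. (2013) identified the cubic horizon dependence for discounted MDPs. Li et al. (2024) obtained the optimal order, up to logarithms, over the full accuracy range in both discounted and finite-horizon MDPs. Zurek and Chen (2026) determined the discounted and average-reward complexities under nonadaptive sampling up to constant factors, and Zamir et al. (2026) did the same for episodic regret. Liu (2026) gives exact instance-wise constants for a KL-regularized objective.

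We know of no earlier result that identifies the worst-case leading constant of the expected gap for general $H$. The case $H=2$ is essentially the classical problem of selecting the best of $A$ coins. Its rate $\sqrt{\log A/(2n)}$ is familiar from prediction with expert advice (Cesa-Bianchi et al., 1997). Table 1 compares our bounds with those of [BK].

| Method | Factor multiplying $SAH^4/\varepsilon^2$ | Guarantee |
|---|---|---|
| Doubling batches, [BK, Cor. 1] | $1764\log(2SA)$ | sufficient |
| Linearly decreasing steps, [BK, Cor. 3] | $480\log A$ | sufficient for $\varepsilon\le1$ |
| One sweep, [BK, Rem. 4] | $144\log(2SA)$ | sufficient |
| Any adaptive agent, [BK, Cor. 4] | $(3/8192)^2$ | necessary |
| Uniform sampling, **this work** | $\frac29\log A$ | sufficient, and asymptotically necessary |
| Best fixed design, **this work** | $\frac3{16}\log A$ | sufficient, and asymptotically necessary |
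| Steps at most $1/(4H^2)$, **this work** | $\frac49\log A$ | asymptotically necessary |
| Doubling batches, **this work** | $\frac{3+2\sqrt2}{9}\log A$ | asymptotically necessary |

*Table 1: Query bounds for expected gap $\varepsilon$, ignoring rounding. The theorems specify the asymptotic regimes.*

Our proofs borrow several ideas. Using a sequence of actions to select one of many arms is standard in MDP lower bounds; see Domingues et al. (2021). The sign process in our construction is a discrete form of the parabolic martingale (Émery, 1989). Lemma 2 uses Arimoto's (1973) moment method for strong converses. The example for iterated sweeps exploits maximization bias, as in Sutton and Barto (2018, Example 6.7), and its analysis uses the counting argument of the random energy model (Derrida, 1981).

## 3 Problem Formulation

### 3.1 Finite-horizon MDPs and sampling designs

Let $S,A,H\ge2$. An instance consists of a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, kernels $P^1,\dots,P^{H-1}$, rewards $R^1,\dots,R^H$ with values in $[0,1]$, and an initial distribution $\rho$. Only the kernels are unknown. For a Markov policy $\pi$, let $V^{\pi,h}(s)$ be the expected reward collected over horizons $h,\dots,H$ from state $s$. Put $V^{\star,h}=\max_\pi V^{\pi,h}$ and
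$$\operatorname{Gap}(\pi)=V^{\star,1}(\rho)-V^{\pi,1}(\rho).$$
We write $(P^hv)(s,a)=\sum_{s'}P^h(s'\mid s,a)v(s')$. Logarithms are natural.

A *fixed design* is a deterministic array of counts $n(h,s,a)$, for $h<H$, that does not depend on the instance. The agent receives $n(h,s,a)$ independent draws from each $P^h(\cdot\mid s,a)$ and returns a Markov policy, possibly at random. The design is *uniform* if all counts are equal.

Let $N_{\rm unif}(\varepsilon)$ and $N_{\rm fix}(\varepsilon)$ be the least total number of queries, over uniform and over fixed designs respectively, with which some agent achieves $\mathbb E\operatorname{Gap}\le\varepsilon$ on every instance.

### 3.2 NPG update rule

The algorithm of [BK] starts from the uniform policy $\pi_0$. In sweep $t=0,\dots,T-1$, it draws $m_t$ fresh successors of every triple. Let $\bar P_t^h$ denote averaging over these draws. For $h=H,\dots,1$, the sweep computes
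$$\widehat Q_t^h=R^h+\bar P_t^hf_t^{h+1},\qquad \pi_{t+1}^h(a\mid s)\propto\pi_t^h(a\mid s)\,e^{\eta_t\widehat Q_t^h(s,a)},\qquad f_t^h(s)=\sum_a\pi^h_{t+1}(a\mid s)\widehat Q_t^h(s,a),$$
where $\widehat Q_t^H=R^H$. The output is $\pi_T$. For a single sweep we also allow $\eta_0=\infty$, which is greedy backward induction.

If $\sum_tm_t\le n$ almost surely, the run can be simulated from the uniform design with $n$ samples per triple. This remains true for data-dependent batch sizes, step sizes and stopping rules.

### 3.3 A constructed family of finite-horizon MDPs

The family has the following parameters:

- a word length $k\ge1$ with $2A^{k-1}\le S$, and an integer $2\le K\le A^k$;
- *lottery horizons* $k\le h_1<\dots<h_J\le H-1$, spaced exactly $k$ apart;
- positive numbers $\nu_1,\dots,\nu_J$, and a slack $\delta\in(0,1)$.

Put $h_{J+1}=H$, $\ell_b=h_{b+1}-h_b$, $z_0=0$, and
$$z_b=\Big(\sum_{c\le b}\frac1{\nu_c}\Big)^{1/2},\qquad r_b=\frac{z_{b-1}}{z_b},\qquad \alpha_b=\frac{(1-\delta)\sqrt{2\log K}}{\nu_bz_b}.$$
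We require
$$8z_J^2\log K\le\delta^2.\tag{1}$$
Since $1-r_b^2=1/(\nu_bz_b^2)$, it follows that
$$\frac{\nu_b\alpha_b^2}{1-r_b^2}=2(1-\delta)^2\log K,\qquad \frac{2\alpha_b}{1-r_b^2}\le\delta.\tag{2}$$

A state is a pair $(\xi,w)\in\{-1,1\}\times\mathcal A^{k-1}$, consisting of a sign and a register. Its reward is $(1+\xi)/2$. Any remaining states are unreachable and have fixed transitions. The initial state is fixed.

Action $a$ forms the word $x=(w,a)\in\mathcal A^k$, and the last $k-1$ letters of $x$ become the new register. The sign changes only at lottery horizons. At $h_b$, the new sign has mean
$$r_b\,\xi+\alpha_b\mathbf 1\{x=\theta_{b,\xi}\},$$
where the labels $\theta_{b,\xi}\in\mathcal A^k$ are unknown. This is a valid mean, because (2) gives $r_b+\alpha_b\le r_b+(1-r_b^2)/2\le1$.

Two features make the family extremal. First, the register turns $k$ decisions into one choice among $A^k$ arms, so many-armed asymptotics apply even when $A=2$. Second, in the absence of favorable words, the sign $\xi_b$ after lottery $b$ makes $z_b\xi_b$ a martingale. For equal $\nu_b$, every reward after the first lottery is then a fair coin whose variance is split equally among the earlier lotteries.

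## 4 Information-Theoretic Lower Bound

**Theorem 1 (Lower bound under uniform sampling).** *Let $1\le k\le H-1$ satisfy $2A^{k-1}\le S$, let $\delta\in(0,1)$, and let $n\ge8H\log A/\delta^2$. For every agent with $n$ samples per triple, some instance satisfies*
$$\mathbb E\operatorname{Gap}(\pi)\ \ge\ (1-\delta)\big(1-2A^{-k\delta^2/4}\big)\sqrt{\frac{\log A}{2n}}\;\sum_{j=1}^{H-k}\sqrt j .$$

The proof is in Appendix A.1.

**Remark 1 (Scope).** By Section 3.2, Theorem 1 covers NPG under every schedule. It also covers any change of critic or mirror map, variance reduction, and model-based planning from the same samples. It does not cover agents that choose adaptively which actions to query. Some such restriction is needed, since adaptive elimination removes $\log A$ already for bandits (Even-Dar et al., 2006).

## 5 Sample-based NPG

### 5.1 NPG with a single sweep

**Theorem 2 (One sweep).** *Let $T=1$, $m_0=n\ge2$ and $\eta_0=\eta\in(0,\infty]$. On every instance,*
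$$\mathbb E\operatorname{Gap}(\pi_1)\le\mathfrak B(n-1)+\frac{H\log A}{\eta}.$$

The bound does not depend on $S$ and has no burn-in. The proof, in Appendix B.1, replaces the usual Bernstein and total-variance argument by Hölder's inequality applied across future rewards.

**Corollary 1 (Sharp sample complexity).** *For every $\varepsilon>0$, one sweep with a sufficiently large step size and $n=1+\lceil 2H^3\log A/(9\varepsilon^2)\rceil$ has expected gap at most $\varepsilon$. Along any sequence with $A\min\{S,H\}\to\infty$ and $\varepsilon/H\to0$,*
$$N_{\rm unif}(\varepsilon)=(1+o(1))\,\frac{SA(H-1)\log A}{2\varepsilon^2}\Big(\sum_{j=1}^{H-1}\sqrt j\Big)^2 .$$
*In particular, if $H\to\infty$, $SA\to\infty$ and $\varepsilon/H\to0$, then*
$$N_{\rm unif}(\varepsilon)=\Big(\frac29+o(1)\Big)\frac{SAH^4\log A}{\varepsilon^2}.$$

*Proof.* The first claim follows from Theorem 2 and $\sum_{j<H}\sqrt j<\frac23H^{3/2}$.

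Let $n_\star$ be the real solution of $\mathfrak B(n_\star)=\varepsilon$. Since $\varepsilon/H\to0$, we have $n_\star/(H\log A)\to\infty$. By Theorem 2, $1+\lceil n_\star\rceil$ samples per triple suffice.

Conversely, fix $\kappa\in(0,1)$ and a small $\delta$. Let $k$ be the least positive integer with $2A^{-k\delta^2/4}\le\delta$. Both $k$ and $A^{k-1}$ are bounded in terms of $\delta$. Whenever $k>1$, $A$ is bounded too, so $S$ and $H$ are large. Hence Theorem 1 eventually applies with $n=\lfloor\kappa n_\star\rfloor$, and $(k-1)/H\to0$. It gives an expected gap of at least $(1-o(1))(1-\delta)^2\varepsilon/\sqrt\kappa$, which exceeds $\varepsilon$ for small $\delta$. Smaller $n$ also fail, since an agent may discard samples.

The last claim follows from $\sum_{j<H}\sqrt j\sim\frac23H^{3/2}$. ∎

### 5.2 NPG with horizon-dependent batch sizes

Early transitions influence more rewards than late ones, so they should receive more samples. Let $u:[0,1]\to[0,1]$ be the increasing function defined by
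$$3u(t)^2-2u(t)^3=t .$$

**Theorem 3 (Optimal fixed design).** *Let $n>0$, and run one sweep with $n_h=1+\lceil2n(1-u(h/H))\rceil$ samples per state-action pair at horizon $h$. It uses at most $SA(H-1)(n+2)$ queries, and on every instance*
$$\mathbb E\operatorname{Gap}(\pi_1)\le\sqrt{\frac{3H^3\log A}{16\,n}}+\frac{H\log A}{\eta}.$$
*No fixed design is asymptotically better. If $S,H\to\infty$ and $\varepsilon/H\to0$, then uniformly in $A\ge2$,*
$$N_{\rm fix}(\varepsilon)=\Big(\frac3{16}+o(1)\Big)\frac{SAH^4\log A}{\varepsilon^2}.$$

The proof is in Appendix B.2.

### 5.3 NPG with iterated sweeps

The next result shows that none of the three iterative schedules of [BK] attains the sharp constant.

**Theorem 4 (Lower bounds for iterated sweeps).** *Let $S\ge3$ and $\delta>0$. Suppose that $H\ge H_0(\delta)$, $A\ge A_0(\delta,H)$ and $n\ge n_0(\delta,H,A)$, for suitable thresholds. Consider a deterministic schedule with $\sum_tm_t=n$.*

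*(i) If $\eta_t\le1/(4H^2)$ for all $t$, then some instance has $\mathbb E\operatorname{Gap}(\pi_T)\ge(1-\delta)\sqrt2\,\mathfrak B(n)$.*

*(ii) If $m_t=2^t$ and $\eta_t=m_t/H$, then some instance has $\mathbb E\operatorname{Gap}(\pi_T)\ge(1-\delta)(1+1/\sqrt2)\,\mathfrak B(n)$.*

Part (i) includes the constant and linearly decreasing schedules under every tuning allowed in [BK]. Since $\mathfrak B(n)$ is proportional to $n^{-1/2}$, the losses in queries are the squared factors $2$ and $3/2+\sqrt2$. We do not claim that these two factors are tight. The proof is in Appendix C.

**Remark 2 (The source of the loss).** Each sweep evaluates the new policy on the batch that has just selected it. The resulting upward biases accumulate in the logits at earlier horizons. In the proof, they steer the policy into a noisy and inferior part of the MDP.

## 6 Conclusion

The factor $\log A$ in the guarantee of [BK] cannot be removed by any schedule. Its coefficient can be lowered from $480$ to $2/9$ and no further, or to $3/16$ if queries may be allocated unevenly in advance. One backward sweep attains the limit in both cases. Our results do not determine the sharp constant for adaptive or randomized allocation of queries, or the exact constants of the individual iterative schedules.

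# Appendix

## A Properties of the constructed MDP family

Along a trajectory, let $\xi_0$ be the initial sign, $\xi_b$ the sign after lottery $b$, and $x_b$ the word formed at horizon $h_b$. Write $p_b(\pi)=\mathbb P^\pi(x_b=\theta_{b,\xi_{b-1}})$.

**Lemma 1.** *For every policy, $\operatorname{Gap}(\pi)=\sum_b\omega_b(1-p_b(\pi))$, where the weights $\omega_b\ge0$ do not depend on the labels and satisfy*
$$\sum_b\omega_b=(1-\delta)\sqrt{\frac{\log K}2}\,\sum_b\ell_bz_b .$$

*Proof.* The transition rule gives $z_b\mathbb E^\pi\xi_b=z_{b-1}\mathbb E^\pi\xi_{b-1}+\alpha_bz_bp_b$. Since $z_0=0$,
$$\mathbb E^\pi\xi_c=\frac1{z_c}\sum_{b\le c}\alpha_bz_bp_b .$$
The sign $\xi_c$ determines the reward at $\ell_c$ horizons. Hence $V^{\pi,1}(\rho)$ equals a constant plus $\sum_b\omega_bp_b$, where
$$\omega_b=\frac{\alpha_bz_b}2\sum_{c\ge b}\frac{\ell_c}{z_c}.$$
The sign is constant over horizons $h_b-k+1,\dots,h_b$. A Markov policy can therefore spell $\theta_{b,\xi}$ over these horizons, which achieves $p_b=1$ for all $b$. This proves the gap formula.

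For the sum of the weights, substitute $\alpha_bz_b=(1-\delta)\sqrt{2\log K}/\nu_b$, exchange the sums, and use $\sum_{b\le c}1/\nu_b=z_c^2$. ∎

Fix a design. Suppose that for each $(b,\xi)$ there is a set $\mathcal X_{b,\xi}$ of $K$ words $(w,a)$ whose triples $(h_b,(\xi,w),a)$ receive at most $\nu_b$ samples each. Draw the labels independently and uniformly from these sets.

**Lemma 2 (Identification bound).** *Fix $(b,\xi)$ and condition on all other labels. Let $q$ be a nonnegative vector on $\mathcal A^k$, of total mass at most one, computed from the samples and independent randomness. Then $\mathbb E\,q(\theta_{b,\xi})\le K^{-\delta^2/4}$.*

*Proof.* Let $\mathbb E_0$ refer to the instance in which $(b,\xi)$ has no favorable word. Let $\Lambda_x$ be the likelihood ratio of the label $x\in\mathcal X_{b,\xi}$ against that instance. It is a product of at most $\nu_b$ independent factors $1+D$, where
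$$D=\frac{\alpha_bY}{1+r_b\xi Y}$$
and $Y$ is an observed sign. Direct calculation and (2) give $\mathbb E_0D=0$, $\mathbb E_0D^2=\alpha_b^2/(1-r_b^2)$ and $|D|\le\delta$.

Set $\gamma=\delta/2$ and $p=1+\gamma$. By Taylor's theorem,
$$(1+D)^p\le1+pD+\frac{p\gamma D^2}{2(1-\delta)} .$$
The first part of (2) then yields $\mathbb E_0\Lambda_x^p\le K^{p\gamma(1-\delta)}$. Consequently,
$$\mathbb E\,q(\theta_{b,\xi})=\frac1K\mathbb E_0\sum_{x\in\mathcal X_{b,\xi}}q(x)\Lambda_x\le\frac1K\mathbb E_0\max_x\Lambda_x\le\frac1K\Big(\sum_x\mathbb E_0\Lambda_x^p\Big)^{1/p}\le K^{-1+1/p+\gamma(1-\delta)} .$$
Since $1/p\le1-\gamma+\gamma^2$, the exponent is at most $\gamma^2-\gamma\delta=-\delta^2/4$. ∎

**Lemma 3.** *For every agent that uses such a design, some choice of labels satisfies*
$$\mathbb E\operatorname{Gap}(\pi)\ge(1-\delta)\big(1-2K^{-\delta^2/4}\big)\sqrt{\frac{\log K}2}\,\sum_b\ell_bz_b .$$

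*Proof.* The vector $q(x)=\mathbb P^\pi(\xi_{b-1}=\xi,\ x_b=x)$ is determined by the returned policy and the kernels before horizon $h_b$. These kernels do not involve $\theta_{b,\xi}$, so Lemma 2 applies. Summing over the two signs gives $\mathbb E\,p_b(\pi)\le2K^{-\delta^2/4}$. By Lemma 1, the bound holds on average over the labels, and hence for some choice of them. ∎

### A.1 Proof of Theorem 1

Take $K=A^k$, $h_b=bk$, $J=\lfloor(H-1)/k\rfloor$ and $\nu_b=n$. Then $z_b^2=b/n$, and (1) follows from $n\ge8H\log A/\delta^2$. Moreover,
$$\sqrt{\frac{\log K}2}\sum_b\ell_bz_b=\sqrt{\frac{\log A}{2n}}\sum_{j=1}^{H-1}\sqrt{k\lfloor j/k\rfloor}\ \ge\ \sqrt{\frac{\log A}{2n}}\sum_{j=1}^{H-k}\sqrt j,$$
because $k\lfloor j/k\rfloor\ge j-k+1$. If $2K^{-\delta^2/4}\le1$, Lemma 3 gives the theorem. Otherwise the claimed bound is negative and holds trivially. ∎

## B Supporting lemmas for a single sweep

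Consider one sweep with $n_h$ samples per state-action pair at horizon $h$. We omit the sweep index and write $\pi$ for the output.

**Lemma 4.** *Let $\beta_2,\dots,\beta_H>0$ and $0<\lambda_1\le\dots\le\lambda_{H-1}$ satisfy*
$$\lambda_h\sum_{j>h}\beta_j\le n_h-1\qquad(h<H).\tag{3}$$
*Then*
$$\mathbb E\operatorname{Gap}(\pi)\le\sum_{j=2}^H\frac1{8\beta_j}+\sum_{h=1}^{H-1}\frac{\log A}{\lambda_h}+\frac{H\log A}\eta .$$

*Proof.* The Gibbs variational formula gives $f^h(s)\ge\max_a\widehat Q^h(s,a)-\log A/\eta$. The samples at horizon $h$ are independent of $f^{h+1}$, so backward induction yields
$$\mathbb Ef^1(s)\ge V^{\star,1}(s)-\frac{H\log A}\eta.\tag{4}$$

We next bound $f^1$ from above. For $j\ge h$, let $g_j^h(s)\in[0,1]$ be the true expected reward at horizon $j$ when $\pi$ is followed from $(h,s)$. Thus $V^{\pi,h}=\sum_{j\ge h}g_j^h$. Define
$$\phi_j(x)=\beta_j\log\big(1+(e^{1/\beta_j}-1)x\big).$$
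This function is concave. By Jensen's inequality and Hoeffding's lemma,
$$x\le\phi_j(x)\le x+\frac1{8\beta_j}\qquad(0\le x\le1).\tag{5}$$
Set
$$Z^h=f^h-g_h^h-\sum_{j>h}\phi_j(g_j^h),\qquad \widetilde Z^h=\bar P^hf^{h+1}-\sum_{j>h}\phi_j(P^hg_j^{h+1}).$$
Then $Z^H=0$. For $h<H$, concavity of the $\phi_j$ implies
$$Z^h(s)\le\sum_a\pi^h(a\mid s)\widetilde Z^h(s,a)\le\max_a\widetilde Z^h(s,a).\tag{6}$$

Let $\mathcal G$ be generated by the samples at horizons after $h$. The functions $f^{h+1}$, $g_j^{h+1}$ and $Z^{h+1}$ are $\mathcal G$-measurable. Put $y_j=1+(e^{1/\beta_j}-1)g_j^{h+1}$. The left inequality in (5), applied with $j=h+1$, gives
$$f^{h+1}\le Z^{h+1}+\sum_{j>h}\beta_j\log y_j .$$
By (3), the exponents $1/n_h$ and $\lambda_h\beta_j/n_h$, for $j>h$, sum to at most one. Hölder's inequality under $P^h(\cdot\mid s,a)$ therefore gives, at each $(s,a)$,
$$\mathbb E\big[e^{\lambda_h\bar P^hf^{h+1}}\mid\mathcal G\big]=\big(P^he^{\lambda_hf^{h+1}/n_h}\big)^{n_h}\le\big(P^he^{\lambda_hZ^{h+1}}\big)\prod_{j>h}(P^hy_j)^{\lambda_h\beta_j}.$$
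Because $y_j$ is affine in $g_j^{h+1}$, the product equals $\exp\big(\lambda_h\sum_{j>h}\phi_j(P^hg_j^{h+1})\big)$. Hence
$$\mathbb E\big[e^{\lambda_h\widetilde Z^h}\mid\mathcal G\big]\le P^he^{\lambda_hZ^{h+1}}.\tag{7}$$

Let $\Psi_h(\lambda)=\max_s\lambda^{-1}\log\mathbb Ee^{\lambda Z^h(s)}$, which is nondecreasing in $\lambda>0$. Exponentiate (6), bound the maximum by the sum over actions, and apply (7). This gives
$$\Psi_h(\lambda_h)\le\frac{\log A}{\lambda_h}+\Psi_{h+1}(\lambda_h).$$
The $\lambda_h$ are nondecreasing and $\Psi_H=0$, so
$$\mathbb EZ^1(s)\le\Psi_1(\lambda_1)\le\sum_{h<H}\frac{\log A}{\lambda_h}.$$
Finally, (5) gives $f^1\le Z^1+V^{\pi,1}+\sum_j1/(8\beta_j)$. Combine this with (4) and average over $\rho$. ∎

We record some properties of the function $u$ from Section 5.2. It satisfies $u(1-t)=1-u(t)$. With $\nu_\star=2(1-u)$, the substitution $dt=6u(1-u)\,du$ gives
$$\int_0^1\nu_\star=1,\qquad\int_0^t\frac1{\nu_\star}=\frac32u(t)^2,\qquad\int_t^1\frac1u=3(1-u(t))^2.\tag{8}$$

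**Lemma 5.** *For positive $\nu_1,\dots,\nu_J$ and $z_b=(\sum_{c\le b}1/\nu_c)^{1/2}$,*
$$\Big(\sum_bz_b\Big)^2\sum_b\nu_b\ge\frac38J^4 .$$

*Proof.* Let $\nu(t)=\nu_{\lceil Jt\rceil}$ and $z(t)=(\int_0^t1/\nu)^{1/2}$. Then $\sum_b\nu_b=J\int_0^1\nu$. Since $z$ is increasing and $z_b=\sqrt J\,z(b/J)$, we also have $\sum_bz_b\ge J^{3/2}\int_0^1z$.

By Cauchy–Schwarz and (8),
$$\sqrt{3/2}\;u(t)\,z(t)\ge\int_0^t(\nu\nu_\star)^{-1/2}.$$
Divide by $\sqrt{3/2}\,u(t)$, integrate over $t$, and exchange the integrals. Using (8) again,
$$\int_0^1z\ \ge\ \sqrt{\frac38}\int_0^1\nu_\star\Big(\frac\nu{\nu_\star}\Big)^{-1/2}\ \ge\ \sqrt{\frac38}\,\Big(\int_0^1\nu\Big)^{-1/2}.$$
The last step is Jensen's inequality for the probability density $\nu_\star$. The claim follows. ∎

### B.1 Proof of Theorem 2

Take $\lambda_h=(n-1)/\sum_{j>h}\beta_j$, which increases with $h$. The two sums in Lemma 4 combine to
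$$\sum_{j=2}^H\Big(\frac1{8\beta_j}+\frac{(j-1)\beta_j\log A}{n-1}\Big).$$
With $\beta_j^2=(n-1)/(8(j-1)\log A)$, this equals $\mathfrak B(n-1)$. ∎

### B.2 Proof of Theorem 3

**Upper bound.** Write $u_h=u(h/H)$. By symmetry, $\sum_{h=1}^{H-1}u_h=(H-1)/2$, which gives the query count. For $c>0$, take
$$\beta_j=c\int_{(j-1)/H}^{j/H}\frac{dt}{u(t)}\ \ge\ \frac c{Hu_j},\qquad \lambda_h=\frac{2n}{3c(1-u_h)} .$$
The $\lambda_h$ increase, and (8) gives $\lambda_h\sum_{j>h}\beta_j=2n(1-u_h)\le n_h-1$. The two sums in Lemma 4 total at most
$$\frac{H(H+1)}{16c}+\frac{3c(H-1)\log A}{4n}.$$
The minimum over $c$ is $\sqrt{3H(H^2-1)\log A/(16n)}$. This proves the gap bound. Taking $n=3H^3\log A/(16\varepsilon^2)$ proves the upper bound on $N_{\rm fix}$.

**Lower bound.** Fix $0<\kappa<3/16$, put $n=\kappa H^3\log A/\varepsilon^2$, and consider a design with at most $SAHn$ queries. Let $\bar n_h$ be its average count at horizon $h$, so that $\sum_h\bar n_h\le Hn$.

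Fix a small $\delta$. Let $k$ be the least positive integer for which $K=\lceil\delta A^k\rceil$ satisfies
$$\log K\ge(1-\delta)k\log A,\qquad 2K^{-\delta^2/4}\le\delta .$$
Both conditions hold once $A^k$ is large in terms of $\delta$. Thus $k$ and $A^{k-1}$ are bounded in terms of $\delta$, and eventually $2A^{k-1}\le\delta S$.

Kernels and rewards may depend on the horizon. We can therefore place the states of the construction, separately at each horizon $h<H$, on the $2A^{k-1}$ least-sampled states. Each of these receives at most $A\bar n_h/(1-\delta)$ queries. Define
$$\nu(h)=\frac{\bar n_h+\delta n}{(1-\delta)^2}.$$
For either sign, the average count per word is at most $(1-\delta)\nu(h)$. By Markov's inequality, at least $K$ words have count at most $\nu(h)$.

Among the horizons in $[k,H-k]$, choose the residue class modulo $k$ with the smallest sum of $\nu(h)$. Use it as the set of lottery horizons, with $\nu_b=\nu(h_b)$. Then
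$$H-3k\le kJ\le H,\qquad\ell_b\ge k,\qquad\sum_b\nu_b\le\frac{(1+\delta)Hn}{(1-\delta)^2k}.$$
Condition (1) eventually holds, because $z_J^2\log K\le H\log A/(\delta n)\to0$. Lemmas 3 and 5 now give an instance with
$$\mathbb E\operatorname{Gap}(\pi)\ge\frac{(1-\delta)^{7/2}}{\sqrt{1+\delta}}\Big(1-\frac{3k}H\Big)^2\sqrt{\frac{3H^3\log A}{16n}} .$$
The last square root equals $\varepsilon\sqrt{3/(16\kappa)}$. The bound therefore exceeds $\varepsilon$ for small $\delta$ and large $H$. ∎

## C Proof of Theorem 4

We use Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1). For every $\delta>0$ there are $y_0,c_0>0$ with the following property. If $L$ is a finite sum of independent centered variables, each bounded in absolute value by $\zeta$, and $\operatorname{Var}L=\tau^2$, then
$$\mathbb P(L>y\tau)\ge e^{-(1+\delta)y^2/2}\qquad\text{whenever }y_0\le y\le c_0\tau/\zeta.\tag{9}$$

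It suffices to prove the theorem for $\delta<1/8$, with $1-O(\delta)$ in place of $1-\delta$. We assume $A^{-\delta}\le\delta$. Put
$$J=H-2,\qquad\sigma_b=\frac12\sum_{c=b}^Jc^{-1/2},\qquad\bar\sigma=\sum_{b=1}^J\sigma_b=\frac12\sum_{c=1}^J\sqrt c,\qquad\Gamma=\sum_t\eta_t .$$
Let $C=2$ in case (i) and $C=1+\sqrt2$ in case (ii). Define
$$d=(1-4\delta)\frac{C\bar\sigma}J\sqrt{\frac{\log A}n},\qquad\Delta=\min\Big\{d,\frac{(1-\delta)\log A}\Gamma\Big\}.$$
For large $n$ we have $d\le1/2$. For large $H$ we have $Jd\ge(1-5\delta)(C/\sqrt2)\,\mathfrak B(n)$. We will show that the gap is at least $(1-\delta)Jd$ with probability at least $1-\delta$.

**The instance.** There are three reachable states: the signs $\pm1$ and an initial state $o$.

- At horizon 1, action $a_1$ stays at $o$ and every other action moves to $+1$. From horizon 2 on, $o$ is absorbing.
- At horizon $b+1$, for $1\le b\le J$, a sign $\xi$ moves to a sign of mean $\sqrt{1-1/b}\;\xi$, whatever the action.
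- Rewards vanish at horizons 1 and 2. Afterwards, a sign $\xi$ pays $(1+\xi)/2$. State $o$ pays $\frac12+d$ for $a_1$ and $\frac12+d-\Delta$ for the other actions.

The values $V^h(\pm1)$ do not depend on the policy. They satisfy
$$V^2(+1)=\frac J2,\qquad\frac{V^{b+2}(+1)-V^{b+2}(-1)}2=\sqrt b\,\sigma_b.\tag{10}$$
The optimal value is $J(\frac12+d)$.

**Reduction to the bias of the critic.** For $h\ge3$, every iterate satisfies $\pi_t^h(a_1\mid o)\le e^{\Gamma\Delta}/A\le\delta$. Hence both $f_t^2(o)$ and $V^{\pi_T,2}(o)$ are at most $J(\frac12+d-(1-\delta)\Delta)$. If $\Delta=d$, the gap is at least $(1-\delta)Jd$ for either initial choice, and we are done.

Assume now that $\Delta<d$, so that $\Gamma\Delta=(1-\delta)\log A$. Set $X=\sum_t\eta_t(f_t^2(+1)-J/2)$, and consider the event
$$X+(1-2\delta)J\log A\ge\Gamma Jd.\tag{11}$$
On this event, $\sum_t\eta_t(f_t^2(+1)-f_t^2(o))\ge0$. Then $\pi_T^1(a_1\mid o)\le1/A$, and the gap is at least $(1-\delta)Jd$. It remains to prove that (11) has probability at least $1-\delta$.

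Let $e_t^h=(\bar P_t^h-P^h)f_t^{h+1}$. At a sign state, rewards and kernels do not depend on the action, so
$$f_t^h(\xi)-V^h(\xi)=\big\langle\pi_{t+1}^h(\cdot\mid\xi),e_t^h(\xi,\cdot)\big\rangle+P^h(f_t^{h+1}-V^{h+1})(\xi).\tag{12}$$
Let $\mu_b$ be the law of the sign at horizon $b+1$, starting from $+1$ at horizon 2. Iterating (12) gives
$$X=\sum_{b,\xi}\mu_b(\xi)X_{b,\xi},\qquad X_{b,\xi}=\sum_t\eta_t\langle\pi_{t+1},e_t\rangle.\tag{13}$$
Here and below, $\pi_t$ and $e_t$ denote vectors over actions at state $\xi$ and horizon $b+1$.

Write $W_t=\frac12(f_t^{b+2}(+1)-f_t^{b+2}(-1))$, so that $|W_t|\le H/2$. Each $e_t(a)$ is $W_t$ times an average of $m_t$ independent centered signs of variance $1/b$. The whole sequence $(W_t)$ depends only on samples at horizons after $b+1$.

**Case (i).** Put $\zeta=1/(4H)$ and $\Sigma=\sum_t\eta_t^2/m_t$. By Cauchy–Schwarz, $\Gamma\le\sqrt{n\Sigma}$. Since $\Gamma d\ge\frac12\log A$ and $d\le\sqrt{H\log A/n}$, it follows that $\Sigma\ge\log A/(4H)$. The symbols $O_P$ and $o_P$ below refer to $A\to\infty$ with $H$ fixed, uniformly over $n$ and the schedule.

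*Step 1: reduction to a log-partition function.* Let $\psi_t(x)=\log\langle\pi_t,e^{xe_t}\rangle$. The entries of $e_t$ lie in an interval of length $H$, so $|\psi_t'''|\le H\psi_t''$. Thus $\psi_t''$ varies by a factor of at most $e^\zeta$ on $[0,\eta_t]$, and
$$\eta_t\psi_t'(\eta_t)-\psi_t(\eta_t)=\int_0^{\eta_t}x\psi_t''(x)\,dx\ \ge\ e^{-\zeta}\int_0^{\eta_t}x\psi_t''(\eta_t-x)\,dx=e^{-\zeta}\big(\psi_t(\eta_t)-\eta_t\psi_t'(0)\big).$$
We have $\psi_t'(\eta_t)=\langle\pi_{t+1},e_t\rangle$. With $L(a)=\sum_t\eta_te_t(a)$, the terms $\psi_t(\eta_t)$ telescope to
$$F=\log\Big(\frac1A\sum_ae^{L(a)}\Big).$$
Also, $\sum_t\eta_t\psi_t'(0)=\sum_t\eta_t\langle\pi_t,e_t\rangle$ is a martingale sum with variance at most $H^2\Sigma$. Therefore
$$X_{b,\xi}\ge(1+e^{-\zeta})F-O_P(\sqrt\Sigma).\tag{14}$$

*Step 2: a lower bound on $F$.* Condition on all samples at later horizons. The $L(a)$ are then independent and identically distributed. Each is a sum of independent centered terms bounded by $\zeta$, with total variance
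$$\tau^2=\frac1b\sum_t\frac{\eta_t^2W_t^2}{m_t}.$$
Put $y^2=(1-3\delta)\log A$.

If $\tau\ge y/2$, then (9) applies for large $H$ and $A$, and its right side is at least $A^{-1/2}$. By Chebyshev's inequality, with conditional probability at least $1-4A^{-1/2}$, a fraction of at least $\frac12e^{-(1+\delta)y^2/2}$ of the actions have $L(a)>y\tau$.

If $\tau<y/2$, then $y\tau-y^2/2<0$, while Jensen's inequality gives $F\ge A^{-1}\sum_aL(a)\ge-O_P(\sqrt\Sigma)$.

In both cases, $F\ge y\tau-(1+\delta)y^2/2-O_P(\sqrt\Sigma)$. Since $(1+\delta)(1-3\delta)\le1-2\delta$, (14) yields
$$X_{b,\xi}+(1-2\delta)\log A\ge(1+e^{-\zeta})\,y\tau-O_P(\sqrt\Sigma).\tag{15}$$

*Step 3: a lower bound on $\tau$.* We have
$$0\le\langle\pi_{t+1}-\pi_t,e_t\rangle=\int_0^{\eta_t}\psi_t''\le2\eta_t\langle\pi_t,e_t^2\rangle .$$
Given the earlier sweeps, $\langle\pi_{t+1},e_t\rangle$ therefore has conditional mean in $[0,1/(8b)]$. By (12), each $f_t^h(\xi)-V^h(\xi)$ has conditional mean in $[0,\log H]$. By (10), $W_t$ has conditional mean at least $\sqrt b\,\sigma_b-\log H$.

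The weights $w_t=\eta_t^2/(m_t\Sigma)$ sum to one, and $\max_tw_t\to0$ because $\Sigma\to\infty$. The martingale part of $\sum_tw_tW_t$ has variance at most $H^2\max_tw_t$. Jensen's inequality thus gives
$$\tau\ge\sqrt{\Sigma/b}\,\sum_tw_tW_t\ge\sqrt\Sigma\Big(\sigma_b-\frac{\log H}{\sqrt b}-o_P(1)\Big).$$

Insert this bound in (15) and sum using (13):
$$X+(1-2\delta)J\log A\ge(1+e^{-\zeta})\sqrt{(1-3\delta)\Sigma\log A}\,\big(\bar\sigma-2\sqrt H\log H-o_P(1)\big).$$
Recall that $\bar\sigma$ has order $H^{3/2}$. For large $H$, with probability tending to one as $A\to\infty$, the right side exceeds $2(1-4\delta)\bar\sigma\sqrt{\Sigma\log A}$. This is at least $\Gamma Jd$, which proves (11).

**Case (ii).** Here $n=2^T-1$ and $\Gamma=n/H$. Fix $H$ and $A$, and let $T\to\infty$.

We have $\mathbb E\|e_t\|_\infty\le H\sqrt{A/m_t}$. By (10) and (12), $W_t\to\sqrt b\,\sigma_b$ in probability as $t\to\infty$. For each fixed $I$, the central limit theorem then shows that the vectors $\sqrt{m_t}\,e_t/\sigma_b$, for $t=T-1-i$ and $0\le i<I$, converge jointly to independent standard Gaussian vectors $G_i\in\mathbb R^A$.

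The earlier batches contribute $O(2^{-I/2})$ in $L^1$, uniformly in $T$, to each of
$$\frac{\sqrt n}\Gamma X_{b,\xi}=\frac1{\sqrt n}\sum_tm_t\langle\pi_{t+1},e_t\rangle\qquad\text{and}\qquad\frac1{\sqrt n}\sum_{t'\le t}m_{t'}e_{t'} .$$
For $t=T-1-i$, the second quantity therefore converges to a positive multiple of the standard Gaussian vector
$$\bar G_i=\sum_{j\ge i}2^{-(j-i+1)/2}G_j .$$
The policy $\pi_{t+1}$ is the softmax of $\sqrt n/H$ times that quantity. In the limit it concentrates on the almost surely unique maximizer $\hat a_i$ of $\bar G_i$. Consequently,
$$\frac{\sqrt n}\Gamma X_{b,\xi}\ \Longrightarrow\ \sigma_b\sum_{i\ge0}2^{-(i+1)/2}G_i(\hat a_i).$$

We can write $G_i=(\bar G_i+G_i')/\sqrt2$, where $G_i'$ is standard Gaussian and independent of $\bar G_i$. The maximum of $A$ independent standard Gaussians, divided by $\sqrt{2\log A}$, tends to one in $L^1$. Hence $G_i(\hat a_i)/\sqrt{\log A}\to1$ in $L^1$ as $A\to\infty$, and its law does not depend on $i$.

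Finally, $\sum_{i\ge0}2^{-(i+1)/2}=1+\sqrt2$. Take $A$ large and then $n$ large. By (13) and a union bound over the $2J$ pairs $(b,\xi)$, with probability at least $1-\delta$,
$$\frac X\Gamma\ge(1-4\delta)(1+\sqrt2)\,\bar\sigma\sqrt{\frac{\log A}n}=Jd .$$
This implies (11) and completes the proof. ∎
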